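\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cC}{\mathscr{C}_{\alpha,\beta,E}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A Two Dimensional Backward Heat Problem With Freely Placed Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the initial temperature $\theta=u(\cdot,0)$ in
\[
u_t-\Delta u=f\quad\text{in }\Omega\times(0,T),\qquad u=0\quad\text{on }\partial\Omega,\qquad \Omega=(0,\pi)^2,
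\]
when $N$ sensors, placed at arbitrary points $z_i$, record
\[
g_i(t)=f(z_i,t)+\vartheta\xi_i(t),\qquad d_i=u(z_i,T)+\sigma\epsilon_i .
\]
The Brownian motions $\xi_i$ and standard normal variables $\epsilon_i$ are independent, and $0\le\vartheta\le\sigma\le1$. Both $\theta$ and $f(\cdot,t)$ are unknown elements of a mixed Sobolev ball with exponents $1<\alpha\le\beta$. On a square grid, Minh, Khanh, Tuan and Trong obtained the mean squared error $O((\log N)^{-\alpha})$. We prove that no layout of the sensors improves this order, even if the data are exact, the final temperature is known everywhere, and the source is analytic in time. More generally, suppose that the $k$th Taylor coefficient of $f$ in time has Sobolev norm at most $EB^ke^{-\ell(k)}$, with $\ell$ nondecreasing. For exact data, the order can then be improved if and only if $\ell(k)/k\to\infty$, that is, all sources in the class are entire in time. Under a doubling condition on $\ell$, we find the order of the minimax risk over all layouts, uniformly in $N$ and $\sigma$. For exact data and sources that are polynomials in time of a fixed degree, clustered sensors attain the algebraic rate of direct observation of $\theta$. The number of sensors at which the rate ceases to be logarithmic is exponential in the degree.
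\end{abstract}

\section{Introduction}

Heat conduction damps the fine details of a temperature field at an exponential rate. Reconstructing an earlier state from a later one is therefore severely ill--posed, and the error usually decreases only like a power of the logarithm of the noise level. An unknown heat source brings a second difficulty. The source can be monitored only at finitely many places, and its effect between the sensors may be mistaken for a trace of the initial state. This paper measures the second difficulty and determines when a good layout of the sensors removes it.

We now formulate the problem. Let $\Omega=(0,\pi)^2$ and $T>0$, and let $u$ solve
\begin{equation}\label{pde}
u_t-\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\theta .
\end{equation}
Put $h=u(\cdot,T)$. A \emph{layout} is a nonrandom list of points $z_1,\dots,z_N\in\Omega$. The observations are
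\begin{equation}\label{data}
g_i(t)=f(z_i,t)+\vartheta\xi_i(t),\quad 0\le t\le T,\qquad\quad d_i=h(z_i)+\sigma\epsilon_i,
\end{equation}
where the standard Brownian motions $\xi_i$ and the variables $\epsilon_i\sim\mathcal N(0,1)$ are independent. We assume $N\ge3$ and $0\le\vartheta\le\sigma\le1$. The data are \emph{exact} if $\sigma=0$.

Let $\phi_p(x)=\sqrt{2/\pi}\sin px$, $\phi_{p,q}(x,y)=\phi_p(x)\phi_q(y)$ and $F_{p,q}=\langle F,\phi_{p,q}\rangle$. Fix $1<\alpha\le\beta$ and $E,B>0$. We write $\|\cdot\|$ for the $L^2$ norm, $\cH$ for the Hilbert space with norm
\[
\|F\|_*^2=\sum_{p,q\ge1}p^{2\alpha}q^{2\beta}F_{p,q}^2,
\]
and $\cC$ for its ball of radius $E$. Let $\cF$ be the set of $f\in C([0,T];\cH)$ with values in $\cC$. A sequence $0=\ell(0)\le\ell(1)\le\dots\le\infty$ describes regularity in time through the subclass
\[
\cF_\ell=\Big\{f\in C^\infty([0,T];\cH):\ \sup_t\|\partial_t^kf(\cdot,t)\|_*\le EB^k\,k!\,e^{-\ell(k)}\ \text{ for all }k\ge0\Big\}.
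\]
The choice $\ell\equiv0$ gives a class $\cF_0$ of sources that are analytic in time. The choice $\ell(k)=0$ for $k<K$ and $\ell(k)=\infty$ for $k\ge K$ gives a class $\cP_K$ of polynomials in $t$ of degree less than $K$. For a class $\mathscr G$ of sources, the best possible risk is
\[
\cR(\mathscr G)=\inf_{z_1,\dots,z_N}\ \inf_{\hat\theta}\ \sup_{\theta\in\cC,\ f\in\mathscr G}\mathbb E\|\hat\theta-\theta\|^2 ,
\]
where $\hat\theta$ ranges over all estimators based on \eqref{data}.

The earlier work can be divided into three groups.
\begin{enumerate}
\item \emph{Noisy data and no source.} Optimal bounds for deterministic errors are given in \cite{TS}. Statistical rates and minimax results are found in \cite{MR,GK,Cav}, and discrete observations are treated in \cite{BH,WZZ}. Here the logarithm comes from the noise.
\item \emph{Exact samples and no unknown source.} DeVore and Zuazua \cite{DZ} obtained optimal algebraic rates in one dimension from finitely many readings of a single thermometer. This was developed in \cite{AAK}, and a known source is considered in \cite{Dol}.
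\item \emph{A sampled source.} Minh, Khanh, Tuan and Trong \cite{MKTT} studied the model \eqref{data} on a uniform grid, with the class $\cC$. On a square grid their truncated estimator has risk $O((\log N)^{-\alpha})$. This is the work closest to ours. It gives no lower bound.
\end{enumerate}
The first group explains the rate of \cite{MKTT} when the noise level is fixed. The second suggests that accurate, well placed sensors should give an algebraic rate. We know of no earlier result that decides this when the source is sampled.

Our answer is expressed through the quantity
\begin{equation}\label{Lnu}
L_\nu=\log N+\max_{0\le k\le\nu\log N}\min\Big\{\ell(k),\ e^{-k/\nu}\log\frac1\sigma\Big\},
\end{equation}
where $\log(1/0)=\infty$. Theorems \ref{lower} and \ref{upper} give positive constants $\nu_1,\nu_2,c,C$, independent of $N,\sigma,\vartheta$ and $\ell$, such that
\begin{equation}\label{main}
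c\,L_{\nu_1}^{-\alpha}\ \le\ \cR(\cF_\ell)\ \le\ C\big(L_{\nu_2}^{-\alpha}+N^{-1/8}\big).
\end{equation}
Informally, the number of Taylor terms of the source that $N$ exact sensors can eliminate is of order $\log N$, and the rest of the source acts as noise. We obtain the following results (Corollary \ref{cor} and Theorem \ref{poly}).
\begin{itemize}
\item On $\cF$, and even on the analytic class $\cF_0$, the order $(\log N)^{-\alpha}$ is optimal among all layouts and at every noise level, including zero.
\item For exact data, $\cR(\cF_\ell)=o((\log N)^{-\alpha})$ if and only if every member of $\cF_\ell$ is entire in time.
\item If $\ell$ is finite and $\ell(2k)=O(\ell(k)+k)$, then
\[
\cR(\cF_\ell)\asymp\big(\log N+\ell(k_*)\big)^{-\alpha},\qquad k_*=\big\lfloor\min\{\log N,\ \log\log(e/\sigma)\}\big\rfloor .
\]
\item For exact data and fixed $K$, the risk $\cR(\cP_K)$ has order $N^{-2\alpha}$ if $\alpha<\beta$, and $(N^{-1}\log N)^{2\alpha}$ if $\alpha=\beta$. It stays logarithmic as long as $N<e^{K/\nu_1}$.
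\end{itemize}
Every improvement requires very accurate data, because $L_\nu\le\log(N/\sigma)$. It also requires tight clusters of sensors (Proposition \ref{sep}).

The upper bounds use five--point stencils nested at widely separated scales, in the shape of a Cantor set. The lower bound must handle every pattern of clustering. Its main step shows that the number of scales at which sensors can cooperate is $O(\log N)$ (Lemma \ref{merge}). The other tools are classical. They are differentiation in time to remove a stationary source \cite{Isa}, the duality between observation and control \cite{DR}, the two--point method \cite{Tsy}, and sparse grids \cite{Smo}.

Section 2 gives discrete formulas for time derivatives of the temperature. Section 3 contains the lower bounds. In Section 4 we construct the estimators and determine the rates. Section 5 works out some examples.

\section{Discretization form of time derivatives}

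Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha,\beta,E,B,T$ and may change from line to line. We write $f^{(k)}=\partial_t^kf$ and $\lambda=\lambda_{p,q}=p^2+q^2$. The root mean square of a random variable $X$ is $\|X\|_{\mathbb P}=(\mathbb EX^2)^{1/2}$. Equation \eqref{pde} is understood coefficientwise:
\begin{equation}\label{ode}
u_{p,q}'=-\lambda u_{p,q}+f_{p,q},\qquad u_{p,q}(0)=\theta_{p,q}.
\end{equation}
Since $\lambda^{1/2}\le2pq$ and $\alpha>1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{wiener}
\sup|F|\le\sum_{p,q}\lambda_{p,q}^{1/4}|F_{p,q}|\le C\|F\|_* .
\end{equation}

The $n\times m$ grid consists of the points $(x_i,y_j)=\big(\frac{\pi(2i-1)}{2n},\frac{\pi(2j-1)}{2m}\big)$, $1\le i\le n$, $1\le j\le m$. For $p<n$ and $q<m$ put
\[
[F]_{p,q}=\frac{\pi^2}{nm}\sum_{i,j}F(x_i,y_j)\phi_{p,q}(x_i,y_j).
\]
An \emph{alias} of $(p,q)$ is a pair $(p',q')\ne(p,q)$ with $p'\in\{p\}\cup\{2kn\pm p:k\ge1\}$ and $q'\in\{q\}\cup\{2km\pm q:k\ge1\}$. Every alias satisfies $p'\ge p$ and $q'\ge q$, and either $p'>n$ or $q'>m$.

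\begin{lemma}\label{alias}
For $F\in\cH$, $p<n$ and $q<m$,
\[
\big|[F]_{p,q}-F_{p,q}\big|\le\sum_{\text{\rm aliases}}|F_{p',q'}| .
\]
If $n=m$, the right side is at most $Cn^{-\alpha}\|F\|_*$. If $X$ is a random function on the grid with $\|X(z)\|_{\mathbb P}\le v$ at each node, then $\|[X]_{p,q}\|_{\mathbb P}\le2\pi v$. This improves to $\pi v/\sqrt{nm}$ when the values are independent and centered.
\end{lemma}

\begin{proof}
By discrete orthogonality of the sines, $[\phi_{p',q'}]_{p,q}$ equals $1$ at $(p',q')=(p,q)$, equals $\pm1$ at the aliases, and vanishes otherwise; see \cite[Section 2]{MKTT}. Insert the series of $F$, which converges absolutely by \eqref{wiener}. For $n=m$, the inequality $2kn\pm p\ge kn$ shows that the sum of $p'^{-2\alpha}q'^{-2\beta}$ over the aliases is at most $Cn^{-2\alpha}$, and we apply Cauchy--Schwarz. The last two claims follow from $|\phi_{p,q}|\le2/\pi$ and $[\phi_{p,q}]_{p,q}=1$.
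\end{proof}

Let $v_k=\partial_t^ku(\cdot,T)$ be the sine series with coefficients $u_{p,q}^{(k)}(T)$. By \eqref{ode},
\begin{equation}\label{rec}
v_0=h,\qquad v_{k+1}=\Delta v_k+f^{(k)}(\cdot,T).
\end{equation}
The next lemma splits $v_k$ into a very smooth part, which carries $\theta$, and a remainder controlled by $\ell(k)$.

\begin{lemma}\label{split}
Let $\theta\in\cC$, $f\in\cF_\ell$ and $k\ge1$. Then $v_k=\bar v_k+\tilde v_k$, where
\begin{equation}\label{inv}
\theta_{p,q}=(-\lambda)^{-k}e^{\lambda T}(\bar v_k)_{p,q}-\sum_{j<k}(-\lambda)^{-1-j}f^{(j)}_{p,q}(0)
\end{equation}
and
\[
\Big\|\sum_{p,q}e^{\lambda T/2}(\bar v_k)_{p,q}\phi_{p,q}\Big\|_*\le C^kk!,\qquad \|\tilde v_k\|_*\le C^kk!\,e^{-\ell(k)} .
\]
\end{lemma}

\begin{proof}
The function $u^{(k)}_{p,q}$ solves the equation in \eqref{ode} with source $f^{(k)}_{p,q}$. Hence
\[
(v_k)_{p,q}=e^{-\lambda T}\Big((-\lambda)^k\theta_{p,q}+\sum_{j<k}(-\lambda)^{k-1-j}f^{(j)}_{p,q}(0)\Big)+\int_0^Te^{-\lambda(T-t)}f^{(k)}_{p,q}(t)\dd t .
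\]
Let the first term define $\bar v_k$ and the integral define $\tilde v_k$. This gives \eqref{inv} and the bound on $\tilde v_k$. The bound on $\bar v_k$ follows from $(k-1-j)!\,j!\le k!$ and
\begin{equation}\label{fact}
\lambda^ie^{-\lambda T/2}\le(2/T)^i\,i!\qquad(i\ge0).\qedhere
\end{equation}
\end{proof}

Eliminating $v_1,\dots,v_{K-1}$ from \eqref{rec} produces $\Delta^Kh$, which need not be a function. However, each $\Delta v_k$ belongs to $\cH$. We can therefore take one Laplacian at a time, each on its own scale.

\begin{theorem}\label{stencil}
Let $K\ge1$, $0<\eta\le1/2$, $\sigma\le\eta^{10^K}$ and $z\in\Omega$. There are at most $5^K$ sensors, one of them at $z$, and linear statistics of their data such that, for all $\theta\in\cC$ and $f\in\cF_\ell$,
\[
\|\hat v_K(z)-v_K(z)\|_{\mathbb P}\le C^KK!\,\eta,\qquad
\|\hat f^{(j)}(z,0)-f^{(j)}(z,0)\|_{\mathbb P}\le C^Kj!\,\eta\quad(0\le j<K).
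\]
\end{theorem}

\begin{proof}
Put $\eta_k=\eta^{5^{K-k}}$ for $0\le k\le K$. Since $K5^K\le10^K$, we have $\sigma\le\eta_0^K$.

At any sensor, estimate $f^{(j)}$ at $t=0$ and at $t=T$ by the one--sided $j$th difference quotient of the recorded path, with step $\tau=T\eta_0/K$. For $j<K$ the bias is at most $j\tau\sup|f^{(j+1)}|\le C^Kj!\,\eta_0$. The root mean square of the noise is at most
\[
\vartheta\sqrt T\,(2/\tau)^j\le\sqrt T\,(2K/T)^j\eta_0\le C^Kj!\,\eta_0,
\]
because $K^j\le e^Kj!$. This proves the second estimate.

Sine series are odd and $2\pi$--periodic in each variable. Thus a value at any point of the plane is either zero or, up to sign, a value at a point of $\Omega$. Let
\[
S=\{(0,0),(\pm1,0),(0,\pm1)\},\qquad \Delta_rF(z)=r^{-2}\sum_{e\in S}\big(F(z+re)-F(z)\big).
\]
Then $\Delta_r\phi_{p,q}=-\lambda^{(r)}\phi_{p,q}$ with $\lambda^{(r)}=4r^{-2}\big(\sin^2\frac{pr}2+\sin^2\frac{qr}2\big)$, and
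\[
0\le\lambda-\lambda^{(r)}\le\lambda\min\{1,\lambda r^2\}\le\lambda^{5/4}r^{1/2}.
\]
By \eqref{wiener}, \eqref{rec} and Lemma \ref{split}, for $k<K$,
\[
\sup|\Delta_rv_k-\Delta v_k|\le Cr^{1/2}\|\Delta v_k\|_*\le C^KK!\,r^{1/2}.
\]

Take $r_k=\eta_{k+1}^2$ and place the sensors at $z+r_0S+\dots+r_{K-1}S$. Let $\hat v_0$ be the measured final temperature. On $z+r_{k+1}S+\dots+r_{K-1}S$ define
\[
\hat v_{k+1}=\Delta_{r_k}\hat v_k+\hat f^{(k)}(\cdot,T).
\]
Let $e_k$ be the largest root mean square error of $\hat v_k$ on its domain. Then $e_0\le\eta_0$ and
\[
e_{k+1}\le8\eta_{k+1}^{-4}e_k+C^KK!\,\eta_{k+1}.
\]
Since $\eta_k=\eta_{k+1}^5$, this reads $e_{k+1}/\eta_{k+1}\le8e_k/\eta_k+C^KK!$. Iteration gives the first estimate.
\end{proof}

\section{The ill--posedness for every layout}

Each lower bound comes from a solution that the sensors can hardly distinguish from its negative.

\begin{lemma}\label{two}
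Suppose that $f(z_i,\cdot)=0$ for all $i$ and that $\sum_ih(z_i)^2\le\sigma^2$. Then every estimator has risk at least $\|\theta\|^2/4$ at one of the pairs $\pm(\theta,f)$.
\end{lemma}

\begin{proof}
Let $\mathbb P_\pm$ be the two laws of the data. They coincide if $\sigma=0$. Otherwise they differ by a Gaussian shift of length at most $2\sigma$, so
\[
\int\min(\mathrm d\mathbb P_+,\mathrm d\mathbb P_-)\ge2\,\mathbb P(\epsilon_1>1)>1/4 .
\]
Now integrate the inequality $\|\hat\theta-\theta\|^2+\|\hat\theta+\theta\|^2\ge2\|\theta\|^2$.
\end{proof}

We first treat well separated sensors, for which a stationary source is enough.

\begin{proposition}\label{sep}
Let $0<r\le1/2$. Suppose that the sensors are at distance at least $r$ from each other and from $\partial\Omega$. Then every estimator has maximal risk at least $c(\log(1/r))^{-\alpha}$ over $\theta\in\cC$ and $f\in\cP_1$, even for exact data.
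\end{proposition}

\begin{proof}
Let $\chi$ be smooth, supported in the open disc of radius $1/2$, and equal to $1$ near the origin. Put $\lambda=p^2+1$, $\varepsilon=Ep^{-\alpha}/2$, and
\[
U(z)=\sum_i\phi_{p,1}(z_i)\,\chi\Big(\frac{z-z_i}r\Big),\qquad u=\varepsilon\big(e^{-\lambda t}\phi_{p,1}-e^{-\lambda T}U\big).
\]
Both $h$ and $f=\varepsilon e^{-\lambda T}\Delta U$ vanish at the sensors. The terms of $U$ have disjoint supports inside $\Omega$, so $\|U\|_*+\|\Delta U\|_*\le Cr^{-C}$. Take $p=\lceil(C_1\log(1/r))^{1/2}\rceil$ with a large constant $C_1$. Then $\theta,f\in\cC$ and $\|\theta\|\ge\varepsilon/2$, and Lemma \ref{two} applies.
\end{proof}

For arbitrary layouts we need estimates that do not depend on the distances between the sensors. It suffices to work in the variable $x$. Let $s$ be the smallest even integer with $s\ge\alpha$, and put $M=s+2$. For an interval $I$ define
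\[
|\psi|_I=\sup\Big\{\int_I\psi G\dd x:\ G\in H^s_0(I),\ \|G^{(s)}\|_{L^2(I)}\le1\Big\}.
\]
Fix an integer $p\ge1$ and put $\omega=2p$. Divide $[0,\pi]$ into $8p$ equal \emph{cells}; each has length less than $1/\omega$. Divide each cell into at most $n$ intervals of positive length, called \emph{gaps}.

\begin{lemma}\label{merge}
Let $K\ge M$ and $R=\lfloor K/M\rfloor$. Suppose that $\psi\in C^\infty[0,\pi]$ satisfies $|\psi^{(2j)}|_I\le\omega^{2j}$ for every gap $I$ and all $0\le j\le K$. Then $\sup|\psi|\le Q$, where we may take
\begin{itemize}
\item[\rm(a)] $Q=C(2e)^Kp^M$ if $n\le2^R$;
\item[\rm(b)] $Q=C(np)^Mr^{-M2^{-R}}$ if every gap has length at least $r$.
\end{itemize}
Here $C\ge1$ depends only on $s$.
\end{lemma}

\begin{proof}
\emph{Step 1: one gap.} First let $I=[0,1]$. As $G$ ranges over $H_0^s(I)$, the derivative $G^{(s)}$ ranges over the orthogonal complement of the polynomials of degree less than $s$. Thus $|\psi^{(M)}|_I$ is the $L^2$ distance from $\psi''$ to these polynomials. Integrating twice, we find a polynomial of degree less than $M$ within $C|\psi^{(M)}|_I$ of $\psi$ in $C^1(I)$. On such polynomials $|\cdot|_I$ is a norm, so it is equivalent to the $C^1$ norm. Hence $\|\psi\|_{C^1(I)}\le C(|\psi|_I+|\psi^{(M)}|_I)$.

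By scaling, on any interval $I$,
\[
\sup_I|\psi|+|I|\sup_I|\psi'|\le C|I|^{-s-1/2}\big(|\psi|_I+|I|^M|\psi^{(M)}|_I\big).
\]
Apply this on a gap to $\psi^{(2j)}$ with $2j\le2K-M$. Since $\omega|I|\le1$ and $MR\le2K-M$, there is a constant $A\ge1$, depending only on $s$, with
\begin{equation}\label{gap}
\sup_I|\psi^{(i)}|\le A\,\omega^i|I|^{-M}\qquad(0\le i\le MR).
\end{equation}

\emph{Step 2: proof of (a).} Put $A_k=A(2^Me)^k$ for $0\le k\le R$. Say that a subinterval $J$ of a cell has \emph{level $k$} if
\[
\sup_J|\psi^{(i)}|\le A_k\omega^i|J|^{-M}\qquad(0\le i\le M(R-k)).
\]
Gaps have level $0$, and level $k<R$ implies level $k+1$.

Let $J,J'$ be adjacent intervals of level $k<R$ in one cell, with $|J'|\le|J|$. Let $x\in J'$ and $i\le M(R-k-1)$. Expand $\psi^{(i)}$ at the common endpoint. Use the bounds on $J$ for the Taylor polynomial and the bound on $J'$ for the remainder:
\[
|\psi^{(i)}(x)|\le\sum_{j<M}\frac{|J'|^j}{j!}A_k\omega^{i+j}|J|^{-M}+\frac{|J'|^M}{M!}A_k\omega^{i+M}|J'|^{-M}\le eA_k\omega^i|J|^{-M}.
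\]
Here we used $\omega|J'|\le\omega|J|\le1$. The length of the shorter interval has cancelled. Since $|J\cup J'|\le2|J|$, the union has level $k+1$.

Now merge neighbouring intervals in pairs, leaving at most one unpaired, and repeat. If $n\le2^R$, then after $R$ rounds each cell has level $R$. Thus $\sup|\psi|\le A_R(8p/\pi)^M$, and $A_R\le A(2e)^K$.

\emph{Step 3: proof of (b).} Put
\[
S_k=\max_{i\le M(R-k)}\omega^{-i}\sup_{[0,\pi]}|\psi^{(i)}|,\qquad A'=eA(8pn/\pi)^M .
\]
Let $0<\delta\le1$. Each $x$ lies in a subinterval of its cell of length $\delta\pi/(8p)\le\delta/\omega$. This subinterval meets a gap of length at least $\delta\pi/(8pn)$. Taylor's formula at a point of the intersection, together with \eqref{gap}, gives
\[
S_{k+1}\le A'\delta^{-M}+\delta^MS_k\qquad(0\le k<R).
\]
We have $S_0\le Ar^{-M}$. Choosing $\delta^M=\frac12r^{M2^{-k-1}}$, we obtain $S_k\le4A'r^{-M2^{-k}}$ by induction. The case $k=R$ is (b).
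\end{proof}

For the rest of this section, $\lambda=p^2+1$ and $D=1-\partial_x^2$ with Dirichlet conditions, so that $D\phi_j=(j^2+1)\phi_j$. Put $\|F\|_s^2=\sum_jj^{2s}\langle F,\phi_j\rangle^2$. Let $V$ be the space of functions whose restriction to each gap $I$ lies in $H^s_0(I)$. It is a closed subspace of $H_0^s(0,\pi)$, and its members vanish at all endpoints of gaps. Since $s$ is even, $\|F\|_s=\|F^{(s)}\|$ on $V$.

\begin{lemma}\label{dual}
Let $K$ and $Q$ be as in either case of Lemma \ref{merge}. There are $F_0,\dots,F_K\in V$ with
\[
\sum_{k=0}^KD^{-k-1}F_k=\phi_p,\qquad\|F_k\|_s\le2Q\lambda^{k+1}.
\]
\end{lemma}

\begin{proof}
To a sine polynomial $\psi$ associate the functional
\[
\mathcal T_\psi(G)=\sum_{j=0}^K\lambda^{-j}\langle G_j,D^j\psi\rangle
\]
on the Hilbert space $V^{K+1}$. If $\|\mathcal T_\psi\|\le1$, then $|D^j\psi|_I\le\lambda^j$ for every gap $I$ and all $j\le K$. Since $\psi^{(2j)}=(1-D)^j\psi$, it follows that $|\psi^{(2j)}|_I\le(1+\lambda)^j\le\omega^{2j}$. Lemma \ref{merge} and homogeneity give
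\[
|\langle\phi_p,\psi\rangle|\le2Q\|\mathcal T_\psi\|
\]
for every $\psi$. By the Hahn--Banach and Riesz theorems, there is $G\in V^{K+1}$ of norm at most $2Q$ with $\langle\phi_p,\psi\rangle=\mathcal T_\psi(G)$ for all $\psi$. Replace $\psi$ by $\lambda^{K+1}D^{-K-1}\psi$, which leaves the left side unchanged. The claim follows with $F_k=\lambda^{k+1}G_{K-k}$.
\end{proof}

We next turn this identity into a small source, polynomial in time, that brings the temperature exactly to zero.

\begin{lemma}\label{null}
Let $K$ and $Q$ be as in either case of Lemma \ref{merge}. There is a polynomial $b(t)$ of degree at most $K$ with coefficients in $V$, and a solution of $w_t+Dw=b$, such that
\[
w(T)=0,\qquad\|w(0)-\phi_p\|_s\le\kappa,\qquad\sup_{0\le t\le T}\|b^{(j)}(t)\|_s\le\kappa\,j!\quad(j\ge0),
\]
where $\kappa=C^K\lambda Qe^{-\lambda T/2}$.
\end{lemma}

\begin{proof}
By Lemma \ref{dual}, for $0\le i\le K$ we can define
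\[
U_i=\sum_{k=i}^KD^{i-k-1}F_k=D^i\phi_p-\sum_{k<i}D^{i-k-1}F_k .
\]
Use the first expression for the modes $\phi_j$ with $j>p$, and the second for $j\le p$. In both cases $(j^2+1)^{i-k-1}\le\lambda^{i-k-1}$ in every term. Since $Q\ge p^s$, we obtain $\|U_i\|_s\le(2K+3)Q\lambda^i$. Moreover, $U_0=\phi_p$ and $DU_i-U_{i+1}=F_i$, where $U_{K+1}=0$. Hence
\[
w=e^{-\lambda t}\phi_p-e^{-\lambda T}\sum_{i=0}^K\frac{(T-t)^i}{i!}U_i,\qquad b=-e^{-\lambda T}\sum_{k=0}^K\frac{(T-t)^k}{k!}F_k
\]
satisfy the equation, and $w(T)=0$. By \eqref{fact},
\[
\|w(0)-\phi_p\|_s\le(2K+3)2^{K+1}Qe^{-\lambda T/2},\qquad
\|b^{(j)}(t)\|_s\le2\lambda Qe^{-\lambda T/2}\,\frac{j!}{T^j}\sum_{k=j}^K2^k\binom kj .
\]
These are the required bounds.
\end{proof}

We can now prove the main lower bound.

\begin{theorem}\label{lower}
Let $\nu_1=4M$. For every $\ell$, every $N\ge3$ and all $0\le\vartheta\le\sigma\le1$,
\[
\cR(\cF_\ell)\ge c\,L_{\nu_1}^{-\alpha}.
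\]
For $\sigma=0$ the bound remains true if the estimator is also given $h$ on all of $\Omega$.
\end{theorem}

\begin{proof}
Fix a layout. We may assume that $L=L_{\nu_1}$ is finite; note that $L\ge\log N\ge1$. Put
\[
p=\big\lceil\sqrt{C_1L}\,\big\rceil,\qquad\varepsilon=Ep^{-\alpha}/2,
\]
where $C_1$ is a large constant, chosen last. Let $K$ be the largest integer $k\le\nu_1\log N$ with $\ell(k)\le L$. By \eqref{Lnu}, either $K=\lfloor\nu_1\log N\rfloor$, or
\begin{equation}\label{noisy}
\log(1/\sigma)\le e^{(K+1)/\nu_1}L .
\end{equation}
In each case we find $\theta\in\cC$ and $f\in\cF_\ell$ that satisfy the hypotheses of Lemma \ref{two}, with $\|\theta\|\ge\varepsilon/2$. This gives the bound $\varepsilon^2/16\ge cL^{-\alpha}$.

\emph{Case 1: $K=\lfloor\nu_1\log N\rfloor$.} Cut the cells at the abscissas of the sensors, so that we may take $n=N+1$. Here $R=\lfloor4\log N\rfloor$ and $2^R\ge N+1$. Apply Lemma \ref{null} with the value of $Q$ in (a). Since $K\le\nu_1L$,
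\begin{equation}\label{kappa}
\kappa\le e^{CL}p^Ce^{-p^2T/2},
\end{equation}
with $C$ independent of $C_1$. Thus, for any fixed $c_0\in(0,1/2]$, a large $C_1$ gives
\begin{equation}\label{small}
\kappa\le c_0\min\{1,B\}^Ke^{-L}.
\end{equation}
The function $u=\varepsilon w(x,t)\phi_1(y)$ solves \eqref{pde} with
\[
\theta=\varepsilon w(x,0)\phi_1(y),\qquad f=\varepsilon b(x,t)\phi_1(y),\qquad h=0 .
\]
The source vanishes at the sensors. Since $\|F(x)\phi_1(y)\|_*\le\|F\|_s$, we have $\|\theta\|_*\le\varepsilon(p^\alpha+\kappa)\le E$ and $\|\theta\|\ge\varepsilon/2$. For $j\le K$ we have $\ell(j)\le L$, so \eqref{small} gives $\|f^{(j)}\|_*\le EB^jj!\,e^{-\ell(j)}$. Higher derivatives vanish. Hence $f\in\cF_\ell$.

If $\sigma=0$, then \eqref{noisy} is impossible and only this case occurs. Since $h=0$, the last assertion of the theorem follows.

\emph{Case 2: \eqref{noisy} holds and $K\ge M$.} Put $r=\pi/(8p\lceil N/\sigma\rceil)$, so that $\sigma/(6pN)\le r\le\sigma/N$. Round each abscissa to the nearest multiple of $r$ and cut the cells there. All gaps have length at least $r$, and again $n=N+1$. We have
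\[
2^{-R}\le2\cdot2^{-(K+1)/M}\le2e^{-(K+1)/\nu_1},
\]
so \eqref{noisy} gives $r^{-M2^{-R}}\le(6pN)^Me^{2ML}$. Apply Lemma \ref{null} with the value of $Q$ in (b). Then \eqref{kappa} and \eqref{small} hold again.

It remains to make the source vanish at the true abscissas. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. On a gap $I=[x_0,x_1]$ put $\chi(x)=\zeta(\frac{x-x_0}r)\zeta(\frac{x_1-x}r)$. For $F\in V$ and $j\le s$, Poincar\'e's inequality bounds the $L^2$ norm of $F^{(j)}$ on the part of $I$ within $2r$ of an endpoint by $Cr^{s-j}\|F^{(s)}\|_{L^2(I)}$. Leibniz's rule and summation over the gaps give
\[
\|\chi F\|_s\le C\|F\|_s,\qquad\|(1-\chi)F\|\le Cr\|F\|_s .
\]
Take $\theta=\varepsilon w(x,0)\phi_1(y)$ and $f=\varepsilon\chi(x)b(x,t)\phi_1(y)$. Then $f$ vanishes at the sensors. As in Case 1, $\theta\in\cC$, $\|\theta\|\ge\varepsilon/2$, and $f\in\cF_\ell$ if $c_0$ is small. Since $w(T)=0$,
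\[
h=\varepsilon\phi_1(y)\int_0^Te^{-(T-t)D}\big((\chi-1)b(t)\big)\dd t .
\]
The norm of $e^{-\tau D}$ from $L^2$ to $L^\infty$ is at most $C\tau^{-1/4}$. Hence $\sup|h|\le C\kappa r\le\sigma/N$ for small $c_0$.

\emph{Case 3: \eqref{noisy} holds and $K<M$.} Now $\log(1/\sigma)\le2L$. Take $f=0$ and $\theta=\varepsilon\phi_{p,1}$. For large $C_1$ we have $\sup|h|\le Ee^{-p^2T}\le e^{-3L}\le\sigma/N$.
\end{proof}

\noindent{\bf Remark.} For exact data, the bound also holds for deterministic rules that place each sensor after reading the previous ones. It suffices to apply Case 1 to the layout that the rule chooses when all readings are zero.

\section{Estimators and optimal rates}

We keep the estimator of \cite{MKTT} at low frequencies and use \eqref{inv} at higher ones. Let $\nu_2\le1/4$ be a small positive constant, fixed in the proof below, and let $N$ be large. Let $K$ attain the maximum in $L_{\nu_2}$, and put
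\[
n=\lfloor N^{1/4}\rfloor,\qquad\mu=\min\Big\{\ell(K),\ e^{-K/\nu_2}\log\frac1\sigma,\ \sqrt n\Big\},\qquad\Lambda_0=\frac{\log n}{2T}.
\]
Place sensors on the $n\times n$ grid. For $\lambda_{p,q}\le\Lambda_0$ set
\begin{equation}\label{low}
\hat\theta_{p,q}=e^{\lambda T}[d]_{p,q}-\int_0^Te^{\lambda t}[g(t)]_{p,q}\dd t .
\end{equation}
If $\mu\le2\log n$, put $\Lambda=\Lambda_0$ and use no further sensors.

If $\mu>2\log n$, then $K\ge1$, and we put $\Lambda=\mu/(2T)$ and $\eta=e^{-\mu}$. Since $\nu_2\le1/4$, we have $\sigma\le\eta^{10^K}$ and $5^Kn^2\le N$. We may therefore put the cluster of Theorem \ref{stencil} at every grid point. For $\Lambda_0<\lambda_{p,q}\le\Lambda$ set
\begin{equation}\label{high}
\hat\theta_{p,q}=(-\lambda)^{-K}e^{\lambda T}[\hat v_K]_{p,q}-\sum_{j<K}(-\lambda)^{-1-j}[\hat f^{(j)}(\cdot,0)]_{p,q}.
\end{equation}
In both cases the estimator is $\hat\theta=\sum_{\lambda_{p,q}\le\Lambda}\hat\theta_{p,q}\phi_{p,q}$.

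\begin{theorem}\label{upper}
There is $\nu_2>0$, depending only on $\alpha,\beta,E,B,T$, such that for every $\ell$, every $N\ge3$ and all $0\le\vartheta\le\sigma\le1$,
\[
\cR(\cF_\ell)\le C\big(L_{\nu_2}^{-\alpha}+N^{-1/8}\big),\qquad\cR(\cF)\le C(\log N)^{-\alpha}.
\]
\end{theorem}

\begin{proof}
For bounded $N$ use $\hat\theta=0$. For large $N$ we have $\Lambda\asymp\log N+\mu$ and $\Lambda\le C\sqrt n$, so all the estimated frequencies satisfy $p,q<n$. There are at most $\Lambda$ of them. Since $p^{2\alpha}q^{2\beta}\ge(\lambda/2)^\alpha$, Parseval's identity gives
\begin{equation}\label{parseval}
\mathbb E\|\hat\theta-\theta\|^2\le\Lambda\max_{\lambda_{p,q}\le\Lambda}\|\hat\theta_{p,q}-\theta_{p,q}\|_{\mathbb P}^2+E^2(2/\Lambda)^\alpha .
\end{equation}

First consider \eqref{low}. By \eqref{ode}, the same expression with the true coefficients of $h$ and $f$ equals $\theta_{p,q}$, and $\|h\|_*\le(1+T)E$. Lemma \ref{alias} gives
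\[
\|\hat\theta_{p,q}-\theta_{p,q}\|_{\mathbb P}\le Ce^{\Lambda_0T}(n^{-\alpha}+\sigma/n)\le Cn^{-1/2}.
\]
This uses only $f\in\cF$. With $\Lambda=\Lambda_0$, it proves the bound for $\cR(\cF)$.

Next consider \eqref{high}. Choose $\nu_2$ so small that $K\le\Lambda_0$. Then $j!\le\lambda^j$ for all $j\le K$. Write
\[
[\hat v_K]_{p,q}-(\bar v_K)_{p,q}=[\hat v_K-v_K]_{p,q}+[\tilde v_K]_{p,q}+\big([\bar v_K]_{p,q}-(\bar v_K)_{p,q}\big).
\]
Every alias has eigenvalue greater than $n^2$. By Theorem \ref{stencil}, Lemmas \ref{alias} and \ref{split}, and \eqref{wiener}, the root mean square of this expression is at most
\[
C^KK!\big(\eta+e^{-\ell(K)}+e^{-n^2T/2}\big)\le3C^KK!\,e^{-\mu}.
\]
In the same way,
\[
\big\|[\hat f^{(j)}(\cdot,0)]_{p,q}-f^{(j)}_{p,q}(0)\big\|_{\mathbb P}\le C^Kj!\,(\eta+n^{-\alpha}).
\]
Compare \eqref{high} with \eqref{inv}, and use $e^{\lambda T}\le e^{\mu/2}$ and $e^{-\mu/2}\le1/n$. We obtain
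\[
\|\hat\theta_{p,q}-\theta_{p,q}\|_{\mathbb P}\le C^K/n,
\]
with $C$ independent of $\nu_2$. For small $\nu_2$ this is at most $n^{-1/2}$.

Thus \eqref{parseval} is at most $Cn^{-1/2}+C(\log N+\mu)^{-\alpha}$. Finally, $(\log N+\mu)^{-\alpha}\le L_{\nu_2}^{-\alpha}+n^{-1/2}$.
\end{proof}

Combining Theorems \ref{lower} and \ref{upper}, we obtain the following sharp statements.

\begin{corollary}\label{cor}
Let $N\ge3$ and $0\le\vartheta\le\sigma\le1$.
\begin{itemize}
\item[\rm(a)] $\cR(\cF_0)\asymp\cR(\cF)\asymp(\log N)^{-\alpha}$, uniformly in $\sigma$ and $\vartheta$.
\item[\rm(b)] Let $\sigma=0$ and fix $\ell$. Then $(\log N)^\alpha\cR(\cF_\ell)\to0$ if and only if $\ell(k)/k\to\infty$. This holds if and only if every $f\in\cF_\ell$ extends to an entire function of $t$.
\item[\rm(c)] Let $\ell$ be finite, with $\ell(2k)=O(\ell(k)+k)$. Then
\[
\cR(\cF_\ell)\asymp\big(\log N+\ell(k_*)\big)^{-\alpha},\qquad k_*=\big\lfloor\min\{\log N,\log\log(e/\sigma)\}\big\rfloor,
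\]
with constants that may depend on $\ell$ but not on $N,\sigma,\vartheta$.
\item[\rm(d)] Let $\sigma=0$. Then $\cR(\cP_K)\asymp(\log N)^{-\alpha}$ for $N<e^{K/\nu_1}$, and $\cR(\cP_K)\le CN^{-1/8}$ for $N\ge e^{K/\nu_2}$. The constants do not depend on $K$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a) we have $L_\nu=\log N$. In (d) we have $L_{\nu_1}=\log N$ in the first range and $L_{\nu_2}=\infty$ in the second.

In (b), $L_\nu=\log N+\ell(\lfloor\nu\log N\rfloor)$, and every large integer has the form $\lfloor\nu\log N\rfloor$. This gives the first equivalence. If $\ell(k)/k\to\infty$, Taylor's formula shows that every member of $\cF_\ell$ is entire. Otherwise $\ell(k_j)=O(k_j)$ along some sequence $1\le k_1<k_2<\cdots$. For a large $T_1$, the series $E\phi_{1,1}\sum_j(t/T_1)^{k_j}$ then belongs to $\cF_\ell$, and its radius of convergence is finite.

For (c), put $\Psi(x)=1+x+\ell(\lfloor x\rfloor)$ for $x\ge0$. This function is increasing and satisfies $\Psi(2x)\le C\Psi(x)$. It therefore grows at most polynomially, and $\Psi(\nu x)\asymp\Psi(x)$ for each fixed $\nu>0$. Put $y=\log(e/\sigma)$ and $x=\min\{\log N,\log y\}$. Replacing $\log(1/\sigma)$ by $y$ changes $L_\nu$ by at most $1$.

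After this replacement, the minimum in \eqref{Lnu} is at most $\Psi(\nu x)$ for $k\le\nu x$, and at most $1$ for $\nu x<k\le\nu\log N$. On the other hand, $k=\lfloor\nu x/2\rfloor$ satisfies
\[
e^{-k/\nu}y\ge e^{x/2}\ge c\Psi(x),\qquad\log N+\ell(k)\ge c\Psi(x).
\]
Hence $L_\nu\asymp\log N+\Psi(x)\asymp\log N+\ell(k_*)$. This is at most a power of $\log N$, up to a constant, so the term $N^{-1/8}$ can be absorbed.
\end{proof}

For polynomials of a fixed degree we can also find the exact algebraic order. Put
\[
\delta_N=N^{-\alpha}\quad\text{if }\alpha<\beta,\qquad\delta_N=(N^{-1}\log N)^\alpha\quad\text{if }\alpha=\beta .
\]
Let $\Gamma(\rho)$ be the number of pairs with $p^\alpha q^\beta\le\rho$. Summing over $q$ shows that, for $\rho\ge1$,
\begin{equation}\label{count}
\Gamma(\rho)\asymp\rho^{1/\alpha}\quad\text{if }\alpha<\beta,\qquad\Gamma(\rho)\asymp\rho^{1/\alpha}\log(e\rho)\quad\text{if }\alpha=\beta .
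\end{equation}
The singular values $s_0\ge s_1\ge\cdots$ of the embedding $\cH\to L^2$ are the numbers $p^{-\alpha}q^{-\beta}$, so $s_N\asymp\delta_N$. Thus $\delta_N$ is the order of the smallest worst--case error attainable from $N$ linear measurements of $\theta$ itself.

We use a theorem of Dolbeault, Krieg and Ullrich \cite[Theorem 1]{DKU}. It provides a universal integer $c_2$ with the following property. For every separable reproducing kernel Hilbert space whose kernel has finite trace, and every $m\ge1$, some linear method using $c_2m$ function values has $L^2$ error at most $(m^{-1}\sum_{k\ge m}s_k^2)^{1/2}$ on the unit ball. It applies to $\cH$. For large $N$, it gives a linear map $\mathcal S$ that uses at most $N/2$ values and satisfies
\begin{equation}\label{dku}
\|F-\mathcal SF\|\le C\delta_N\|F\|_* .
\end{equation}

\begin{theorem}\label{poly}
Let $\sigma=0$ and fix $K\ge1$. Then $\cR(\cP_K)\asymp\delta_N^2$, with constants that may depend on $K$.
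\end{theorem}

\begin{proof}
For the lower bound take $f=0$. The values $h(z_i)$ are $N$ linear functionals of $\theta$. They all vanish at some $\theta$ with $\|\theta\|_*=E$ in the span of the $N+1$ modes of smallest weight. Then $\|\theta\|\ge Es_N$, and Lemma \ref{two} applies.

For the upper bound we may assume that $N$ is large. Since $f^{(K)}=0$, we have $v_K=\bar v_K$. By \eqref{inv},
\[
\theta=\Theta-\sum_{j<K}\Delta^{-1-j}f^{(j)}(\cdot,0),\qquad\Theta_{p,q}=(-\lambda)^{-K}e^{\lambda T}(v_K)_{p,q}.
\]
In particular $\|\Theta\|_*\le C$. Each sensor gives the exact values $f^{(j)}(z_i,0)$. By \eqref{dku}, the sum is recovered with error $C\delta_N$ from at most $N/2$ sensors. It remains to recover $\Theta$.

Let $\rho\ge1$. Consider the blocks
\[
\{2^i\le p<2^{i+1},\ 2^j\le q<2^{j+1}\},\qquad i,j\ge0,\quad W:=2^{i\alpha+j\beta}\le\rho .
\]
For each block put $\tau=1+\lfloor\log(\rho/W)\rfloor$, and use the grid of size $2^{i+1}\tau\times2^{j+1}\tau$. The blocks with a given $\tau$ are disjoint and lie in $\{p^\alpha q^\beta\le2^{\alpha+\beta}e^{1-\tau}\rho\}$. By \eqref{count}, the total number of grid points is at most
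\[
4\sum_{\tau\ge1}\tau^2\,\Gamma(2^{\alpha+\beta}e^{1-\tau}\rho)\le C\Gamma(\rho).
\]
Choose $\rho\asymp1/\delta_N$ so that this number is at most $5^{-K}N/2$. Put the cluster of Theorem \ref{stencil} at each grid point. In each block estimate $\Theta_{p,q}$ by $(-\lambda)^{-K}e^{\lambda T}[\hat v_K]_{p,q}$, computed on the grid of that block. Estimate all other coefficients by zero; their weights exceed $\rho$, so this costs at most $C/\rho$ in $L^2$. Since $\sigma=0$, we can take $\eta$ so small that replacing $\hat v_K$ by $v_K$ changes the result by at most $1/\rho$, uniformly over the class.

Only the aliasing error is left. Let $\mathbf k=(p,q)$ lie in a block, and let $\mathbf k'=(p',q')$ be an alias with eigenvalue $\lambda'$. The size of the grid gives $|\mathbf k'-\mathbf k|\ge\tau$. Since $p'\ge p$ and $q'\ge q$, we also have
\[
\lambda'-\lambda\ge|\mathbf k'-\mathbf k|^2,\qquad p'^\alpha q'^\beta\ge W\ge e^{-\tau}\rho\ge e^{-|\mathbf k'-\mathbf k|}\rho .
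\]
By Lemma \ref{alias} and the inequality $\lambda'/\lambda\le1+\lambda'-\lambda$, the error at $\mathbf k$ is at most
\[
\sum_{\text{aliases}}\Big(\frac{\lambda'}\lambda\Big)^Ke^{-(\lambda'-\lambda)T}|\Theta_{\mathbf k'}|
\le\frac C\rho\sum_{\mathbf k'}e^{|\mathbf k'-\mathbf k|-T|\mathbf k'-\mathbf k|^2/2}\;p'^\alpha q'^\beta|\Theta_{\mathbf k'}| .
\]
The last sum is a convolution with a kernel in $\ell^1(\mathbb Z^2)$ that does not depend on the block. By Young's inequality, these errors have $\ell^2$ norm at most $C\|\Theta\|_*/\rho\le C\delta_N$.
\end{proof}

\noindent{\bf Remark.} The equation in \cite{MKTT} is $u_t-a(t)\Delta u=f$. If $a$ is known, positive and continuous on $[0,T]$, the new time variable $\int_0^ta$ reduces it to \eqref{pde} with source $f/a$. Our proofs use only that the noise paths are centered and independent, with variance at most $C\sigma^2$. The results therefore hold for this equation when the assumptions on the source are imposed on $f/a$ in the new variable.

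\section{Examples}

The rates below follow from the theorems; no simulations are reported. Every class $\cF_\ell$ contains $\cP_1$. Hence Proposition \ref{sep} and the analysis of \eqref{low} show that the square grid with $N$ nodes has minimax risk of order $(\log N)^{-\alpha}$ on each of them. Table \ref{tab} compares it with the best layout.

\begin{table}[htbp]
\centering
\caption{Order of the minimax risk for exact data.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Dependence of $f$ on $t$ & Class & Square grid & Best layout\\
\midrule
continuous & $\cF$ & $(\log N)^{-\alpha}$ & $(\log N)^{-\alpha}$\\
analytic & $\ell\equiv0$ & $(\log N)^{-\alpha}$ & $(\log N)^{-\alpha}$\\
exponential type & $\ell(k)=\log k!$ & $(\log N)^{-\alpha}$ & $(\log N\,\log\log N)^{-\alpha}$\\
entire of order zero & $\ell(k)=k^\gamma$, $\gamma>1$ & $(\log N)^{-\alpha}$ & $(\log N)^{-\gamma\alpha}$\\
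polynomial of fixed degree & $\cP_K$ & $(\log N)^{-\alpha}$ & $\delta_N^2$\\
\bottomrule
\end{tabular}
\end{table}

\textit{Example 1.} Let the source be independent of time. Each cluster is then a single five--point stencil, and \eqref{inv} reads
\[
\theta_{p,q}=\lambda^{-1}\big(f_{p,q}-e^{\lambda T}(\Delta h+f)_{p,q}\big).
\]
The large factor $e^{\lambda T}$ multiplies only $\Delta h+f$, in which the rough parts of $\Delta h$ and $f$ cancel. For large $N$ we have $L_\nu\asymp\log(N/\sigma)$, so \eqref{main} gives
\[
\cR(\cP_1)\asymp\big(\log(N/\sigma)\big)^{-\alpha}\qquad\text{whenever }\log(1/\sigma)\le N^{1/(8\alpha)} .
\]
In this range, better instruments improve the rate for clustered sensors, while the rate on the square grid stays the same.

\medskip
\textit{Example 2.} Let $\ell(k)=\log k!$, which means $\|f^{(k)}(\cdot,t)\|_*\le EB^k$. This class contains the sources $F(x,y)\cos(B't)$ with $F\in\cC$ and an unknown frequency $|B'|\le B$. By Corollary \ref{cor}(c),
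\[
\cR(\cF_\ell)\asymp\big(\log N+k_*\log(1+k_*)\big)^{-\alpha}.
\]
The rate for exact data is attained when $\sigma\le\exp(-N^c)$ for a fixed $c>0$. There is no gain in order over the grid when $\sigma\ge\exp(-N^{1/\log\log N})$. By the lower bound, this extreme demand on accuracy applies to every layout and every estimator.

\section{Conclusion}

When the source is known only at $N$ sensors, the logarithmic rate of \cite{MKTT} persists for exact data, for every layout, and for sources that are analytic in time. Among the classes $\cF_\ell$ and for exact data, it can be improved precisely when all the sources are entire. Nested stencils attain the optimal order when $\ell$ satisfies the doubling condition, and for polynomials of a fixed degree with exact data. For rapidly growing $\ell$, the two sides of \eqref{main} may have different orders. In particular, we have shown that the number of sensors needed for polynomials of degree $K$ is exponential in $K$, but we have not determined the base of the exponential.

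\end{document}
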